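# A Short Proof of Existence and Consistency for Impartial Trimmed k-means

Claude

*Autonomous unpublished manuscript*

**Abstract**

The existence and strong consistency theorems of Cuesta-Albertos and Fraiman for trimmed $k$-means in uniformly convex Banach spaces are derived from one short compactness argument. Existence holds for every Borel probability. Consistency holds for a positive trimming level, a unique population solution and separably valued i.i.d. data, the last condition being implicit in the original proof. It also holds when the centers are chosen among the data, provided that the population solution lies in the support. No moment or continuity condition is imposed on the distribution.

*Key words:* Trimmed $k$-means, Strong Consistency, Uniform Convexity, Functional Data.

## 1 Introduction

A short and complete proof is given of the main results of Cuesta-Albertos and Fraiman [3] on robust clustering of functional data.

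Impartial trimming, due to Gordaliza [9], lets the fitting criterion itself decide which fraction $\alpha$ of a distribution is discarded. Cuesta-Albertos, Gordaliza and Matrán [5] combined it with $k$-means in Euclidean spaces. The case of one center in a Hilbert space was treated in [4], and that of $k$ centers in a uniformly convex space in [3]. A later extension to Bregman divergences [1] is finite-dimensional, and its consistency theorem requires a density and a moment condition.

The only proof we know in the generality of [3] is the one sketched there, which relies on [4] for several steps. It bounds the centers and the trimming radii, extracts limits of the radii and of the masses of the clusters, and then excludes a failure of norm convergence by estimates on each cluster. A version of this argument is needed for existence and another for consistency.

The proof below needs no preliminary bounds, no convergence of radii or trimming functions, and no partition into clusters. It runs as follows.

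- The trimmed cost is an explicit integral of tail probabilities. It therefore respects both monotone limits of losses and weak limits of distributions.
- Given nearly optimal sets $H_n$, we use the infinite set $H_m\cup H_{m+1}\cup\cdots$ as a set of centers. It does not depend on $n$ and does at least as well as each $H_n$, $n\ge m$. Hence the lower limit $f$ of the losses of the $H_n$ costs no more than the optimum.
- We trim once, optimally for $f$. A center that converges only weakly is strictly worse than its weak limit at every point, so it can serve only a null set of the retained points. The centers that converge in norm are thus already optimal.

The ingredients are classical. The tail formula is the layer cake form of the bathtub principle [13, Theorems 1.13 and 1.14]. Passing to infima over $n\ge m$ is the usual proof of Fatou's lemma, used for varying measures in [8]. Extracting a weak limit and upgrading it by the Kadec–Klee property is the established approach to untrimmed problems; see Cuesta-Albertos and Matrán [6], Lember [12] and Jaffe [11]. The reduction of consistency to a deterministic statement about convergent measures appears in [10], [11] and [15]. Our contribution is a way of combining these ideas that removes the difficulties caused by trimming.

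Section 2 contains the definitions and Section 3 the statements, with the theorems numbered as in [3]. Section 4 discusses separability and is not used in the proofs, which are given in full in the Appendix.

Throughout, $E\neq\{0\}$ is a uniformly convex Banach space, and all probabilities and functions on $E$ are Borel. We write $d(x,A)=\inf_{a\in A}\|x-a\|$, with $d(x,\emptyset)=\infty$, and we put $0\cdot\infty=0$. Sets $H_n=\{h_1^n,\dots,h_k^n\}$ *converge* to $\{h_1,\dots,h_k\}$ if their points can be labeled so that $\|h_i^n-h_i\|\to0$ for every $i$.

Besides elementary integration theory, the proofs use four textbook facts.

- **(F1)** Every bounded sequence in $E$ has a weakly convergent subsequence [2, Theorems 3.18 and 3.31].
- **(F2)** (Kadec–Klee property.) If $y_n\to y$ weakly in $E$ and $\limsup_n\|y_n\|\le\|y\|$, then $\|y_n-y\|\to0$ [2, Proposition 3.32].
- **(F3)** If probabilities $Q_n$ converge weakly to $P$, then $\liminf_nQ_n[U]\ge P[U]$ for open $U$, and $Q_n[B]\to P[B]$ whenever $P[\partial B]=0$ [7, Theorem 11.1.1].
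- **(F4)** On a separable metric space, the empirical measures of an i.i.d. sequence almost surely converge weakly to the common law [7, Theorem 11.4.1].

## 2 Trimmed parameters and their estimates

### 2.1 Trimmed k-means

Fix $k\ge1$, $\alpha\in[0,1)$ and a continuous, strictly increasing function $\Phi:[0,\infty)\to[0,\infty)$. With $\Phi(\infty):=\sup\Phi$, finite or not, $\Phi$ is continuous and strictly increasing on $[0,\infty]$.

A *trimming function* for a probability $Q$ is a map $\tau:E\to[0,1]$ with $\int\tau\,dQ\ge1-\alpha$. The *trimmed cost* of a loss $f:E\to[0,\infty]$ is
$$T(f,Q):=\inf_\tau\int f\tau\,dQ,$$
where $\tau$ ranges over the trimming functions for $Q$. For an arbitrary set $A\subset E$, possibly empty or infinite, put
$$f_A:=\Phi(d(\cdot,A)),\qquad D(A,Q):=T(f_A,Q).$$
Enlarging $A$ cannot increase $D(A,Q)$. The minimization problem of [3] is
$$I(Q):=\inf\{D(H,Q):1\le\#H\le k\}.$$
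A set $H$ with $1\le\#H\le k$ and $D(H,Q)=I(Q)$ is called *optimal* for $Q$. An optimal set with exactly $k$ points is a *trimmed $k$-mean* of $Q$.

If $\alpha>0$, then $I(Q)<\infty$, because the indicator of a large ball is a trimming function. We also note that
$$I(Q)<\infty\quad\Longrightarrow\quad I(Q)<(1-\alpha)\Phi(\infty)=D(\emptyset,Q).\tag{1}$$
This is clear if $\Phi(\infty)=\infty$. Otherwise, take $H=\{0\}$ and $\tau\equiv1-\alpha$, and use $\Phi(\|x\|)<\Phi(\infty)$.

### 2.2 Exact and approximate estimates

Let $X_1,X_2,\dots$ be independent random elements with law $P$. We take them to be *separably valued*, meaning that $P$ is concentrated on a closed separable subspace of $E$ (see Section 4). Let $P_n=n^{-1}\sum_{j\le n}\delta_{X_j}$.

The exact estimate $H_{P_n}$ is any trimmed $k$-mean of $P_n$. The approximate estimate $\widehat H_{P_n}$ is any minimizer of $D(\cdot,P_n)$ among the nonempty subsets of $\{X_1,\dots,X_n\}$ with at most $k$ points. The almost sure statements below hold on one event for all choices of these minimizers, so no measurable selection is needed.

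## 3 Existence and Consistency Results

We begin with the formula for the trimmed cost.

**Proposition 3.1** *For every probability $Q$ and every $f:E\to[0,\infty]$,*
$$T(f,Q)=\int_0^\infty\big(Q[f>t]-\alpha\big)^+\,dt.\tag{2}$$
*There exist $r\in[0,\infty]$ and a function $\tau$ such that*
$$\int\tau\,dQ=1-\alpha\qquad\text{and}\qquad\mathbf 1_{\{f<r\}}\le\tau\le\mathbf 1_{\{f\le r\}},\tag{3}$$
*and every such $\tau$ satisfies $\int f\tau\,dQ=T(f,Q)$.*

For a finite nonempty $H$, let $\tau_{H,Q}$ be any function satisfying (3) with $f=d(\cdot,H)$. It equals $1$ on the open balls of radius $r$ around the points of $H$ and vanishes outside the union of the closed ones. The radius is finite if $\alpha>0$, since $r=\infty$ forces $\tau_{H,Q}\equiv1$. The same function satisfies (3) for $f_H$, at the level $\Phi(r)$, and therefore
$$D(H,Q)=\int f_H\,\tau_{H,Q}\,dQ.\tag{4}$$

**Theorem 3.2 (Existence)** *For $\alpha\in[0,1)$ and $k\ge1$, every Borel probability $P$ on $E$ has a trimmed $k$-mean $H_P=\{h_1^P,\dots,h_k^P\}$, and*
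$$I(P)=\int\Phi\Big(\min_{i\le k}\|x-h_i^P\|\Big)\,\tau_{H_P,P}(x)\,P(dx).$$

In the remaining statements the sample is i.i.d. and separably valued, as in Section 2.2.

**Theorem 3.3 (Consistency of the exact estimates)** *Suppose that $\alpha\in(0,1)$ and that $P$ has only one trimmed $k$-mean $H_P$. Then, almost surely, $H_{P_n}$ converges in norm to $H_P$.*

**Theorem 3.4 (Consistency of the approximate estimates)** *Under the hypotheses of Theorem 3.3, suppose also that $H_P$ lies in the support of $P$. Then, almost surely, $\widehat H_{P_n}$ converges in norm to $H_P$.*

**Remark 3.5** Uniform convexity enters only through (F1) and (F2), so the results hold in every reflexive space with the Kadec–Klee property. Independence enters only through the almost sure weak convergence of $P_n$ to $P$.

**Remark 3.6** Replace uniqueness by the weaker assumption that every optimal set for $P$ has $k$ points. The same proofs show that, almost surely, every subsequence of $(H_{P_n})$ has a further subsequence converging to a trimmed $k$-mean of $P$. This also holds for $(\widehat H_{P_n})$ if some trimmed $k$-mean lies in the support. Some assumption of this kind is needed, because the criterion does not control a superfluous center.

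Convergence of the optimal value requires neither uniqueness nor this weaker assumption.

**Corollary 3.7** *If $\alpha\in(0,1)$ and some trimmed $k$-mean of $P$ lies in the support of $P$, then $D(\widehat H_{P_n},P_n)\to I(P)$ almost surely.*

## 4 An example: the role of separability

Separability of the data is not written among the hypotheses in [3], but the proof there uses it by invoking the Glivenko–Cantelli theorem in $E$. Indeed, if $P_n\to P$ weakly along even one sample path, then (F3) shows that $P$ is concentrated on the closure of that path.

The condition is automatic if $E$ is separable or $P$ is tight. By [14], it can fail only if some set $\Gamma$ carries a probability $\nu$ that is defined on all subsets and vanishes on points. The existence of such a set cannot be proved from the usual axioms of set theory, if these are consistent.

If such a $\nu$ exists with values in $\{0,1\}$, then Theorems 3.3 and 3.4 are false without separability. Let $E=\ell^2(\Gamma)$, with unit vectors $e_\gamma$. Draw $\gamma$ from $\nu$ and, independently, i.i.d. Bernoulli variables $\xi_n$ with mean $2/3$. Put $X_n=\xi_ne_\gamma$. Up to a null set, each event $\{X_n\in B\}$ depends only on $\xi_n$, so the $X_n$ are i.i.d.

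Take $k=1$, $\alpha=1/2$ and $\Phi(t)=t^2$. Every $h\in E$ has countable support, so $\|x-h\|^2=\|x\|^2+\|h\|^2$ for $P$-almost every $x$. Thus $\{0\}$ is the only trimmed $1$-mean, and $0$ is an atom of $P$. However, almost surely $P_n[\{e_\gamma\}]>1/2$ for large $n$, and then both estimates equal $\{e_\gamma\}$.

## 5 Appendix. Proofs

PROOF OF PROPOSITION 3.1.- Let $r=\inf\{t\in[0,\infty]:Q[f\le t]\ge1-\alpha\}$. Then $Q[f<r]\le1-\alpha\le Q[f\le r]$, so $\mathbf 1_{\{f<r\}}+c\,\mathbf 1_{\{f=r\}}$ satisfies (3) for some $c\in[0,1]$.

For any trimming function $\tau$, Tonelli's theorem gives
$$\int f\tau\,dQ=\int_0^\infty\Big(\int_{\{f>t\}}\tau\,dQ\Big)\,dt.$$
The inner integral is at least $(Q[f>t]-\alpha)^+$, because $\int(1-\tau)\,dQ\le\alpha$. If $\tau$ satisfies (3), the inner integral is $Q[f>t]-\alpha$ for $t<r$ and $0$ for $t\ge r$. The lower bound is then attained for every $t$. •

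**Lemma 5.1**

(i) *If $0\le f_m\uparrow f$ pointwise, then $T(f_m,P)\uparrow T(f,P)$.*

(ii) *If $\alpha>0$, $Q_n\to P$ weakly and $f:E\to[0,\infty)$ is continuous, then $T(f,Q_n)\to T(f,P)$.*

PROOF.- Since $P[f_m>t]\uparrow P[f>t]$, part (i) is monotone convergence in (2).

In (ii), (F3) gives $Q_n[f>t]\to P[f>t]$ whenever $P[f=t]=0$, hence for all but countably many $t$. Choose one such $t_0$ with $P[f>t_0]<\alpha$. For large $n$, the integrands in (2) for $Q_n$ and for $P$ vanish on $[t_0,\infty)$. Bounded convergence on $[0,t_0]$ finishes the proof. •

All three theorems come from the next statement, which is deterministic.

**Proposition 5.2** *Suppose either that $Q_n=P$ for all $n$, or that $\alpha>0$ and $Q_n\to P$ weakly. Let $H_n=\{h_1^n,\dots,h_k^n\}$, with repetitions allowed, satisfy*
$$\limsup_nD(H_n,Q_n)\le I(P)<\infty.\tag{5}$$
*Then every subsequence has a further subsequence along which $D(H_n,Q_n)\to I(P)$ and the set*
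$$G:=\Big\{\lim_nh_i^n:\ i\le k\text{ and }(h_i^n)_n\text{ converges in norm}\Big\}$$
*is optimal for $P$.*

PROOF.- By (F1), we can pass to a further subsequence along which each of the $k$ sequences $(h_i^n)_n$ is of one of three types:

(a) it converges in norm to a point $h_i$;

(b) it converges weakly to a point $h_i$ and has no norm convergent subsequence;

(c) $\|h_i^n\|\to\infty$.

Let $H\supset G$ be the set of limits of types (a) and (b). At this stage either set may be empty. Define
$$f(x):=\liminf_nf_{H_n}(x)=\min_{i\le k}\Phi\Big(\liminf_n\|x-h_i^n\|\Big).$$

Fix $x$, and let $i$ attain this minimum. For type (a) we have $f(x)=\Phi(\|x-h_i\|)\ge f_G(x)$, and for type (c) we have $f(x)=\Phi(\infty)\ge f_G(x)$. For type (b) we have $\liminf_n\|x-h_i^n\|>\|x-h_i\|$, since otherwise (F2) would give a norm convergent subsequence. Consequently,
$$\text{for every }x\in E,\qquad f(x)\ge f_G(x)\quad\text{or}\quad f(x)>f_H(x).\tag{6}$$
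As $f_G\ge f_H$, it follows in particular that $f\ge f_H$ everywhere.

Now let $A_m=\bigcup_{n\ge m}H_n$. The function $f_{A_m}$ is finite and continuous, and $A_m\supset H_n$ for $n\ge m$. By Lemma 5.1(ii), or trivially when $Q_n=P$,
$$T(f_{A_m},P)=\lim_nT(f_{A_m},Q_n)\le\liminf_nD(H_n,Q_n).$$
Since $f_{A_m}=\inf_{n\ge m}f_{H_n}\uparrow f$, Lemma 5.1(i) gives the same bound for $T(f,P)$.

By Proposition 3.1, some trimming function $\tau$ attains $T(f,P)$. Then
$$I(P)\le D(H,P)\le\int f_H\,\tau\,dP\le\int f\tau\,dP\le\liminf_nD(H_n,Q_n)\le I(P),$$
where the first inequality comes from (1) if $H$ is empty. All these terms are therefore equal and finite. Together with (5), this shows that $D(H_n,Q_n)\to I(P)$.

It also shows that $f=f_H$ at $P$-almost every point of $\{\tau>0\}$. At these points (6) gives $f_G\le f$, so
$$D(G,P)\le\int f_G\,\tau\,dP\le\int f\tau\,dP=I(P).$$
By (1), $G$ is nonempty, and hence it is optimal. •

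PROOF OF THEOREM 3.2.- If $I(P)=\infty$, every set of $k$ points is optimal. Otherwise, apply Proposition 5.2 with $Q_n=P$ to a minimizing sequence, and add arbitrary points to $G$ until it has $k$ elements. The integral formula is (4). •

PROOF OF THEOREM 3.3.- By (F4), applied in a closed separable subspace carrying $P$, almost surely $P_n\to P$ weakly. Fix a sample path with this property. By Lemma 5.1(ii),
$$D(H_{P_n},P_n)\le D(H_P,P_n)\longrightarrow D(H_P,P)=I(P),$$
so the sets $H_{P_n}$ satisfy (5) with $Q_n=P_n$.

We claim that *every* sequence $(H_n)$ satisfying (5) with $Q_n=P_n$ converges to $H_P$. Start from any subsequence, and take the further subsequence and the optimal set $G$ given by Proposition 5.2. If $G$ had fewer than $k$ points, it could be completed to a trimmed $k$-mean in more than one way. So $G$ has $k$ points and equals $H_P$. This means that all $k$ sequences $(h_i^n)_n$ converge in norm, to the $k$ distinct points of $H_P$. Thus every subsequence of
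$$\min_\sigma\max_{i\le k}\|h^n_{\sigma(i)}-h_i^P\|,$$
where $\sigma$ ranges over the permutations of $\{1,\dots,k\}$, has a further subsequence tending to $0$. The claim follows. •

PROOF OF THEOREM 3.4 AND COROLLARY 3.7.- Fix again a sample path along which $P_n\to P$ weakly. Let $H_P$ be a trimmed $k$-mean contained in the support of $P$, and let $\varepsilon>0$.

The open ball of radius $\varepsilon$ around each point of $H_P$ has positive probability, so by (F3) it contains some $X_j$. Choose one sample point in each of these balls, and call the resulting set $S$. Then $d(\cdot,S)\le d(\cdot,H_P)+\varepsilon$, and $S\subset\{X_1,\dots,X_n\}$ for large $n$. By Lemma 5.1(ii),
$$\limsup_nD(\widehat H_{P_n},P_n)\le\lim_nD(S,P_n)=D(S,P)\le\int\Phi\big(d(x,H_P)+\varepsilon\big)\,\tau_{H_P,P}(x)\,P(dx).$$
Since $\alpha>0$, the function $\tau_{H_P,P}$ vanishes outside a bounded set. By bounded convergence and (4), the right-hand side tends to $I(P)$ as $\varepsilon\downarrow0$.

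Hence the sets $\widehat H_{P_n}$ satisfy (5) with $Q_n=P_n$. Proposition 5.2 now gives Corollary 3.7, and the claim in the preceding proof gives Theorem 3.4. •
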